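# Earth Mover's Distance and Equivalent Metrics for Decomposable Spaces with Arbitrary Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Earth Mover's Distance with cost $d(x,y)^\alpha$, $0<\alpha<1$, on a compact metric space that admits padded random partitions. For every finite measure $m$ of full support, we construct an orthonormal basis of $L^2(m)$ in which this distance is equivalent to a weighted $\ell^1$ norm of the coefficients. The constant depends only on $\alpha$ and, polynomially, on the padding parameter. Neither the space nor the measure need be doubling. This extends an equivalence of Coifman and Leeb from balanced partition trees to a class containing all weighted trees, all planar graphs, and all compact spaces of finite Nagata dimension. The basis depends on $\alpha$, and we prove that in general it must.

**Keywords:** *earth mover's distance, orthonormal bases, padded decompositions, Hölder spaces, non-doubling measures*

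# 1 Introduction

Data are often compared as probability distributions on a space that has a geometry of its own. Earth Mover's Distance (EMD) takes this geometry into account, but it is defined by an optimization problem. One would like orthonormal coordinates in which it becomes, up to a constant factor, a weighted sum of absolute values.

Coifman and Leeb [1] showed that Haar-like bases provide such coordinates on a partition tree, as long as the ratio of the mass of a folder to that of its parent stays away from $0$ and $1$. They also gave two equivalent formulas in terms of averages. The Euclidean prototype is due to Shirdhonkar and Jacobs [2], with a correction by Craig and Yu [3].

Later work has gone in two directions. One gives up orthonormality. Formulas based on martingales, random trees and semigroups appear in [4, 5, 6]. Gartland [7] proved that the transport norm for $d^\alpha$ on an infinite compact space of finite Nagata dimension gives a Banach space isomorphic to $\ell^1$; see also [8]. These isomorphisms need not respect any inner product. The other direction keeps orthonormality and assumes a doubling measure, as in the wavelets of Auscher and Hytönen [9] and Hytönen and Tapiola [10]. That assumption fails, with uniform constants, already for counting measure on the vertices of binary trees.

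We obtain orthonormal coordinates without either restriction. Theorem 2 treats the cost $d^\alpha$, $0<\alpha<1$, on every compact space with padded random partitions, and it allows every finite measure of full support. The constant is independent of the measure and of the number of points. To our knowledge the result is new for weighted trees and planar graphs, and, for arbitrary measures, even on an interval.

The difficulty comes from regions where the measure grows rapidly. There a smooth bump has almost all of its $L^2$ norm at one edge, so it cannot serve as a scaling function. We instead encode the coarse value of a function on such a region by coefficients borrowed from finer scales. The rapid growth itself guarantees that enough of them are available.

The basis is built for the given space, measure and exponent. It is not Haar-like, and we do not claim a fast transform. Section 5 extends the two averaging formulas of [1] to finite spaces of the same class, by routine arguments. Section 6 shows that $\alpha=1$ must be excluded, that polynomial dependence on the padding parameter is necessary, and that one basis cannot in general serve two exponents.

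# 2 Definitions, Notation, and Basic Results

## 2.1 Definitions and Notation for Decomposable Spaces

Let $(\Omega,d)$ be a compact metric space with at least two points, and let $m$ be a finite Borel measure of full support. We put

$$C_H(f)=\sup_{x\ne y}\frac{|f(x)-f(y)|}{d(x,y)^\alpha},$$

and write $\operatorname{Lip}(f)$ for the same quantity with exponent $1$. The constants implied by $\lesssim$ are absolute.

Given a partition of $Y\subset\Omega$ into *folders*, call $x\in Y$ *$r$-padded* if its folder contains every point of $Y$ at distance at most $r$ from $x$. For $\beta\ge1$, we say that $\Omega$ is **$\beta$-decomposable** if, for every finite $Y\subset\Omega$ and every $r>0$, there is a random partition of $Y$ into folders of diameter at most $\beta r$ in which each point is $r$-padded with probability at least $1/2$.

The following spaces are examples.

- Ultrametric spaces, including the tree metrics of [1], have $\beta=1$: partition into closed $r$-balls.
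- Spaces of doubling dimension $n\ge1$ have $\beta\lesssim n$ [11].
- Weighted graphs with no $K_h$ minor have $\beta\lesssim\log h$ [12].
- Spaces of finite Nagata dimension have $\beta<\infty$ [13].
- All $N$-point spaces have $\beta\lesssim\log N$ [14].

A *weighted set* is a finite set whose points have positive masses. We write $|S|$ for the mass of a subset. Integrals, norms and adjoints refer to these masses, and $\|\cdot\|$ is the $L^2$ norm. For an operator $Tf(x)=\sum_yT(x,y)f(y)$ between weighted sets, let $[T]$ be the largest absolute row sum of $T$ and $T^*$. It bounds the norm of $T$ on both $L^1$ and $L^\infty$.

Suppose that the points also have locations in $\Omega$. We define $[T]_s$ in the same way, after multiplying each entry by $1+d(x,y)/s$. This norm is submultiplicative. If $T$ has *range* $\lesssim s$, meaning that its entries vanish at larger distances, then $[T]_s\lesssim[T]$. The definition gives

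$$|F|\le 1+d(x_0,\cdot)/s\quad\Longrightarrow\quad |TF|\le[T]_s\,\bigl(1+d(x_0,\cdot)/s\bigr),\tag{1}$$

and

$$|TF(x)|\le[T]_s\,\frac{s}{w}\,\|F\|_\infty\quad\text{if $F$ vanishes within distance $w$ of $x$.}\tag{2}$$

## 2.2 General Facts about Orthogonal Complements

**Lemma 1.** *On a weighted set $Y$, take a family of nonzero functions $h$ with disjoint supports, each satisfying $\|h\|_\infty\|h\|_1\le2\|h\|^2$. Then there are a weighted set $\mathcal D$ and an isometry $V$ of $L^2(\mathcal D)$ onto the orthogonal complement of the family, with $[V]\lesssim1$.*

*Proof.* Working on each support separately, we may take a single $h$, with $\|h\|_\infty=1$. Let $S=\{|h|\ge1/4\}$. Since $\|h\|^2\le\|h\|_1/4+|S|$, we have $\|h\|^2/2\le|S|\le16\|h\|^2$. Put $\sigma=\operatorname{sgn}(h)1_S$ and $v=h/\|h\|+\sigma/\|\sigma\|$. Then $\|v\|^2\ge2$ and $\|v\|_\infty\|v\|_1\lesssim1$. So the reflection in $v^\perp$ has $[\,\cdot\,]\lesssim1$, and it maps $h^\perp$ onto $\sigma^\perp$. After changing signs and setting aside the points outside $S$, we may therefore assume $h=1$.

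Let $Y_1=Y$. If $Y_i$ has a point of mass at least $|Y_i|/3$, let $S_i$ consist of that point, put $n=i$ and $S_{n+1}=Y_i\setminus S_i$, and stop. Otherwise choose $S_i\subset Y_i$ with mass between $|Y_i|/3$ and $2|Y_i|/3$, and continue with $Y_{i+1}=Y_i\setminus S_i$. We ignore $S_{n+1}$ if it is empty. By construction,

$$|S_1|\ge|Y|/3,\qquad |S_i|/6\le|S_{i+1}|\le2|S_i|\quad(i<n).$$

The unbalanced Haar functions (compare [15])

$$H_j=1_{S_j}-\frac{|S_j|}{|S_1\cup\dots\cup S_{j-1}|}\,1_{S_1\cup\dots\cup S_{j-1}},\qquad 2\le j\le n+1,$$

form an orthogonal basis of the mean zero functions that are constant on each $S_i$. They satisfy $\sum_j|H_j|\le3$, $\|H_j\|_1=2|S_j|$ and $\|H_j\|^2\ge|S_j|$.

Take $\mathcal D=Y\setminus S_n$. Pair $S_i$ with $H_{i+1}$ for $i<n$, and pair $S_{n+1}$ with $H_{n+1}$. Let $V$ fix every mean zero function supported on a single $S_i$, and let it send the normalized indicator of $S_i$ to the normalized Haar function paired with it. Because $S_n$ is one point, $V$ is an isometry onto $1^\perp$.

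Whenever $S_i$ is paired with $H_j$, the masses $|S_i|$ and $|S_j|$ are comparable. So if $\|g\|_\infty\le1$, then $Vg$ is a function bounded by $2$ plus a combination of the $H_j$ with coefficients $\lesssim1$. On $S_i$, the function $V^*f$ equals $f$, minus its mean on $S_i$, plus $\langle f,H_j\rangle/(\|H_j\|\,|S_i|^{1/2})$. This is $\lesssim\|f\|_\infty$ in absolute value. □

## 2.3 General Facts about Random Partitions

In this subsection $Y$ is a weighted subset of a $\beta$-decomposable space, and $r>0$. The first lemma uses the standard passage from random partitions to Lipschitz partitions of unity, as in Lee and Naor [16].

**Lemma 2.** *There is a self-adjoint operator $Q$ on $L^2(Y)$ with nonnegative entries and range $\beta r$, such that $Q1=1$ and*

$$\sum_y|Q(x,y)-Q(x',y)|\le8d(x,x')/r.$$

*Proof.* For each partition $\mathcal P$ of positive probability and each folder $I\in\mathcal P$, form the function $\Pr(\mathcal P)\min\{1,d(x,Y\setminus I)/r\}$. The sum of these functions lies in $[1/2,1]$. Their differences between $x$ and $x'$ have absolute sum at most $2d(x,x')/r$. Dividing by the sum gives a partition of unity $\{e_i\}$ with $\sum_i|e_i(x)-e_i(x')|\le8d(x,x')/r$. Set $Qf=\sum_ie_i\langle f,e_i\rangle/\int e_i$. □

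**Lemma 3.** *There is a family of nonempty sets $A\subset Y$, called cores, with diameters at most $\beta r$ and mutual distances greater than $r$, together with functions $\kappa_A\ge0$ on $Y$, such that*

$$\sum_A\kappa_A=1,\qquad\int\kappa_A\le2|A|,\qquad\kappa_A(x)=0\ \text{ if } d(x,A)>r.$$

*Proof.* Among all families with the stated diameters and separation, choose one of greatest total mass. Let $S\subset Y$. In some partition, the $r$-padded points of $S$ have mass at least $|S|/2$. Group these points by folder, and substitute the groups for the cores within distance $r$ of $S$. The new family is admissible, so maximality gives

$$|S|\le\sum_{A:\,d(A,S)\le r}2|A|.$$

This is Hall's condition for sending the mass of each point to cores within distance $r$, where $A$ has capacity $2|A|$. The max-flow min-cut theorem gives such a flow. Let $\kappa_A(x)$ be the fraction of the mass of $x$ that is sent to $A$. □

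# 3 First Metric: Earth Mover's Distance

For Borel probability measures $p_1,p_2$ on $\Omega$, let

$$D_1(p_1,p_2)=\inf_\pi\iint d(x,y)^\alpha\,d\pi(x,y),$$

where $\pi$ ranges over their couplings. For a signed measure $\mu$ of total mass zero, put

$$\|\mu\|_*=\sup\Bigl\{\int f\,d\mu:\ C_H(f)\le1\Bigr\}.$$

A mean zero function $\psi$ is identified with the measure $\psi\,dm$. We will use the following classical duality [17].

**Theorem 1** (Kantorovich–Rubinstein). *For $0<\alpha\le1$, $D_1(p_1,p_2)=\|p_1-p_2\|_*$.*

# 4 Second Metric: Weighted $\ell^1$ Norm of Orthonormal Coefficients

Given an orthonormal basis $\{\psi\}$ of the mean zero functions in $L^2(m)$, consisting of continuous functions, define

$$D_2(p_1,p_2)=\sum_\psi\|\psi\|_*\,\Bigl|\int\psi\,d(p_1-p_2)\Bigr|.$$

The weight $\|\psi\|_*$ is the cost of moving the positive part of $\psi$ onto its negative part. It takes the place of the weight $|I(\psi)|^{\alpha+1/2}$ in [1]. No smaller weight allows $D_1\le D_2$, as one sees by taking $p_1-p_2$ proportional to $\psi$.

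**Theorem 2.** *Let $\Omega$ be compact and $\beta$-decomposable, let $m$ be any finite Borel measure of full support, and let $0<\alpha<1$. There is an orthonormal basis $\{\psi\}$ of the mean zero functions in $L^2(m)$, consisting of Hölder functions, such that*

$$D_1(p_1,p_2)\le D_2(p_1,p_2)\le K\,D_1(p_1,p_2)$$

*for all Borel probability measures $p_1,p_2$. Moreover, every continuous $f$ satisfies*

$$\sup_\psi\frac{|\langle f,\psi\rangle|}{\|\psi\|_*}\le C_H(f)\le K\sup_\psi\frac{|\langle f,\psi\rangle|}{\|\psi\|_*}.$$

*For an absolute constant $C$, one may take*

$$K=C\beta^{24\alpha}\quad(\alpha<1/2),\qquad K=\Bigl(\frac{C\beta}{1-\alpha}\Bigr)^{6/(1-\alpha)}\quad(\alpha\ge1/2).$$

The spaces of [1] are covered, after completion, for all $0<\alpha\le1$ and with an absolute constant. Indeed, if $d$ is an ultrametric then so is $d^{2\alpha}$, and we may apply the theorem to it with exponent $1/2$.

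The same substitution reduces the proof to $\alpha\ge1/2$: for $\alpha<1/2$, the metric $d^{2\alpha}$ is $\beta^{2\alpha}$-decomposable. So assume $\alpha\ge1/2$, and set

$$R=\Bigl(\frac{C_0\beta}{1-\alpha}\Bigr)^{2/(1-\alpha)},\qquad L=10+\lceil3\log_2R\rceil,\qquad\eta=R^{-1/4}.$$

Then

$$\beta\eta\le1/C_0,\qquad\beta LR^{\alpha-1}\lesssim1/C_0.\tag{3}$$

For the second bound, put $t=C_0\beta/(1-\alpha)$, so that $R^{1-\alpha}=t^2$ and $\beta L\lesssim t\log t/C_0$. No implied constant below depends on $C_0$, which we take to be a sufficiently large absolute constant. In particular,

$$48\beta L\le R,\qquad R^{-\alpha}\le\eta^2,\qquad\beta L/R\le\eta^2.\tag{4}$$

We assume that $\Omega$ is finite until Section 4.5.

## 4.1 Construction at a Single Scale

Fix a weighted set $Y\subset\Omega$ and a scale $r$. Take the cores of Lemma 3, choose a point $x_A$ in each core, and let $Y'=\{x_A\}$. Every point of $Y$ is within $2\beta r$ of $Y'$. Put

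$$w=\frac r{4L},\qquad A^t=\{x\in Y:d(x,A)\le tw\},\qquad t=0,\dots,L.$$

Call $A$ *flat* if $|A^{t+1}|\le2|A^t|$ for some $t<L$, and *steep* otherwise.

For a flat core, fix such a $t$. Choose a function $h_A$ with $1_{A^t}\le h_A\le1_{A^{t+1}}$ and $\operatorname{Lip}(h_A)\le1/w$.

For each steep core, suppose that we are given a number $\tau_A$ with

$$|A|\le\tau_A\le|A^L|.\tag{5}$$

Adjoin to $Y$ an *extra point* of mass $\tau_A$, located at $x_A$, and let $h_A$ be its indicator. Call the enlarged set $Y^+$, and extend functions on $Y$ by zero.

The $h_A$ have disjoint supports and satisfy the hypothesis of Lemma 1. Let $\Pi$ be the orthogonal projection of $L^2(Y^+)$ onto their complement. The next lemma rotates the constant function into their span. As in Kato's adiabatic construction [18], the rotation is obtained from a skew-adjoint differential equation.

**Lemma 4.** *There are masses $M_A$ on the points $x_A$, an isometry $Z:L^2(Y')\to L^2(Y^+)$ onto the span of the $h_A$, and an orthogonal operator $U$ on $L^2(Y^+)$ with the following properties.*

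*(a) The measure on $Y'$ is obtained from that on $Y$ by moving mass a distance at most $5\beta r$. For steep $A$, $\tau_A\le M_A\le3\tau_A$.*

*(b) $[Z]_{\beta r},[U]_{\beta r}\lesssim1$, and $U1_Y=Z1$.*

*(c) If $A$ is steep and $y$ has mean zero and is supported in $A^L$, then $Uy=y$.*

*(d) Let $u$ be a function on $Y'$, with $\ell=\operatorname{Lip}(u)$, and let $G=U^*Zu$. Then $|G|\lesssim\beta r\ell$ at the extra points, and $|G(x)-u(x')|\lesssim\beta r\ell$ whenever $x\in Y$ and $x'\in Y'$ are within $2\beta r$. Also $\operatorname{Lip}(G|_Y)\lesssim\beta L\ell$.*

*Proof.* We begin with a partition of unity on $Y$, indexed by the cores. For steep $A$, take a $4/r$-Lipschitz function $\chi_A:Y\to[0,1]$ that equals $1$ on $A^L$ and vanishes where $d(x,A)\ge r/2$. The supports of the $\chi_A$ are disjoint from each other and from those of the flat $h_A$. By (5), $\pi_A=\tau_A/\int\chi_A\le1$. With $Q$ from Lemma 2, put $\varphi^0_B=Q\kappa_B$ and

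$$\varphi_B=\Bigl(1-\sum_{A\text{ steep}}\chi_A\Bigr)\varphi_B^0+\sum_{A\text{ steep}}\chi_A\Bigl((1-\pi_A)\frac{\langle\varphi^0_B,\chi_A\rangle}{\int\chi_A}+\pi_A\delta_{AB}\Bigr).$$

These functions are nonnegative, they sum to $1$, and $\sum_B|\varphi_B(x)-\varphi_B(x')|\lesssim d(x,x')/r$. Each $\varphi_B$ is supported within $5\beta r$ of $x_B$, and is constant on $A^L$ for every steep $A$. Finally, $\int\varphi_B\le2|B|$ for flat $B$, and $\int\varphi_B\le2|B|+\tau_B\le3\tau_B$ for steep $B$.

Next let

$$q=\Pi1_Y=1_Y-\sum_A\gamma_Ah_A,\qquad\gamma_A=\langle1_Y,h_A\rangle/\|h_A\|^2.$$

Here $\gamma_A\in[1,2]$ for flat $A$, and $\gamma_A=0$ for steep $A$. Thus $|q|\le1$, $\operatorname{Lip}(q|_Y)\lesssim L/r$, and $q=1$ on the support of each $\chi_A$. Define

$$\nu_A=\int\varphi_Aq^2,\qquad M_A=\gamma_A^2\|h_A\|^2+\nu_A.$$

For flat $A$, the integral of $1-q^2$ over the support of $h_A$ equals $\gamma_A^2\|h_A\|^2$. So the masses $M_A$ result if each $x$ sends the fraction $q(x)^2\varphi_B(x)$ of its mass to each $x_B$, and any remainder to the $x_A$ with $h_A(x)>0$. For steep $A$, the inequality $\varphi_A\ge\pi_A\chi_A$ gives $\tau_A\le M_A\le3\tau_A$. This proves (a).

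For flat $A$, Cauchy–Schwarz gives $\gamma_A^2\|h_A\|^2\le|A^{t+1}|\le2\|h_A\|^2$, and also $\nu_A\le2|A|\le2\|h_A\|^2$. So for every core,

$$\|h_A\|^2\le M_A\le4\|h_A\|^2,\qquad\|h_A\|_1\le2M_A,\qquad\int\varphi_A\le3M_A.$$

Consequently the operators

$$Zu=\sum_Au(x_A)\sqrt{M_A}\,\frac{h_A}{\|h_A\|},\qquad\Phi u=q\sum_Au(x_A)\varphi_A$$

satisfy $[Z],[\Phi]\lesssim1$ and have range $5\beta r$. The first is an isometry, and $\Pi=I-ZZ^*$. Let $\omega(x_A)=\nu_A/M_A$. Then

$$\Phi1=q,\qquad\Phi^*q=\omega,\qquad Z^*1_Y=\sqrt{1-\omega}.$$

For $0\le\theta\le\pi/2$, put $a_\theta=(1-\omega\cos^2\theta)^{1/2}$. Let $\sigma_\theta$ be multiplication by $\sin\theta/a_\theta$, which is taken to be $1$ where $\omega=1$. This multiplier is continuous in $\theta$ and lies in $[0,1]$. The operator

$$B_\theta=Z\sigma_\theta\Phi^*\Pi-\Pi\Phi\sigma_\theta Z^*$$

is skew-adjoint, has range $\lesssim\beta r$, and satisfies $[B_\theta]_{\beta r}\lesssim1$. Solve $U_\theta'=B_\theta U_\theta$ with $U_0=I$, and put $U=U_{\pi/2}$. Each $U_\theta$ is orthogonal, and its Picard series gives $[U_\theta]_{\beta r}\lesssim1$.

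The path $X_\theta=\cos\theta\,q+Za_\theta$ runs from $1_Y$ to $Z1$, and

$$B_\theta X_\theta=Z\Bigl(\frac{\omega\sin\theta\cos\theta}{a_\theta}\Bigr)-\sin\theta\,q=X_\theta'.$$

Hence $U1_Y=Z1$, which proves (b). For $y$ as in (c), we have $Z^*y=0$. We also have $\Phi^*y=0$, since every $q\varphi_B$ is constant on $A^L$. Hence $B_\theta y=0$, which proves (c).

For (d), fix $x_0\in Y^+$ and $x'\in Y'$ within $2\beta r$ of it. Let $v=u-u(x')$ and $G_\theta=U_\theta U^*Zv$. Then $G_0=G-u(x')1_Y$. By (1),

$$|v|,\ |G_\theta|\lesssim\ell\,\bigl(\beta r+d(x_0,\cdot)\bigr).\tag{6}$$

This gives the first two claims. It also gives the Lipschitz bound for $x_0,x\in Y$ with $d(x_0,x)>r$.

Suppose instead that $d(x_0,x)\le r$, and write

$$G_0=Zv-\int_0^{\pi/2}B_\theta G_\theta\,d\theta.$$

The operators $Z$ and $\Phi$ map a function bounded by $1$ to one whose restriction to $Y$ has Lipschitz constant $\lesssim L/r$. So does $B_\theta$, because $\Pi\Phi=\Phi-ZZ^*\Phi$. These operators have range $\lesssim\beta r$. Therefore $G_0(x)-G_0(x_0)$ depends only on the values of $v$ and $G_\theta$ at distance $\lesssim\beta r$ from $x_0$, which are $\lesssim\beta r\ell$ by (6). Thus $|G(x)-G(x_0)|\lesssim\beta L\ell\,d(x,x_0)$. □

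## 4.2 Construction of the Transform

The extra points make Lemma 4 redundant. We remove the redundancy by filling them with coefficients that are already present.

Let $r_0$ be smaller than every nonzero distance in $\Omega$, and put $r_k=R^kr_0$ and $\rho_k=r_k^\alpha$. Start with $\Omega_0=\Omega$. Step $k$ applies Lemma 4 with $Y=\Omega_{k-1}$ and $r=r_k$, and produces $\Omega_k=Y'$ with a measure $m_k$. The points of $\Omega_k$ are more than $r_k$ apart. We stop at the first $n$ for which $\Omega_n$ is a single point. A point $x_A\in\Omega_k$ is called steep if $A$ is steep; $\Omega_0$ has no steep points.

It remains to choose the numbers $\tau_A$. At step $k$ we will create certain functions $y$ on $\Omega_{k-1}$, called *carriers*, with weights

$$\lambda_y=\eta^2\rho_{k-1}^2\|y\|^2.$$

Carriers created at the same step will have disjoint supports and satisfy $|y|\le1$. A *bundle* $T$ is a nonempty set of carriers, and its weight is $\lambda(T)=\sum_{y\in T}\lambda_y$. Some bundles will be *spent*. We maintain the following condition.

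> **(I)** Every steep point $x\in\Omega_k$ holds a *spare* bundle of weight at least $\rho_k^2m_k(x)/3$, whose carriers are supported within $2\beta r_k$ of $x$. These bundles and all the bundles spent so far are pairwise disjoint.

Assume (I) for $k-1$, and let $A$ be a steep core at step $k$. Its shells $S_t=A^t\setminus A^{t-1}$ satisfy

$$|S_{t+1}|\ge|S_t|\ge2^{t-1}|A|\qquad(1\le t<L).$$

For each of $t=L-7$ and $t=L-3$, form the *block* $S_{t-1}\cup S_t\cup S_{t+1}\cup S_{t+2}$. The two blocks are disjoint subsets of $A^{L-1}$. From each block we make one bundle, as follows.

- If the steep points of $\Omega_{k-1}$ in the block have total mass at least $\eta^2|S_t|$, take the union of their spare bundles.
- Otherwise take the bundle consisting of one new carrier,

$$y=1_{S_t}-\frac{|S_t|}{|S_{t+1}|}1_{S_{t+1}}.$$

This carrier has mean zero, $\|y\|_\infty=1$, $\|y\|_1=2|S_t|$ and $\|y\|^2\ge|S_t|$.

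**Lemma 5.** *Each of these two bundles $T$ satisfies $|A|\le\lambda(T)/\rho_k^2\le|A^L|$, and its carriers are supported within $2\beta r_k$ of $x_A$.*

*Proof.* In both cases,

$$\lambda(T)\ge\tfrac13\eta^2\rho_{k-1}^2|S_t|\ge\tfrac13R^{-5/2}2^{L-8}\rho_k^2|A|\ge\rho_k^2|A|.$$

All carriers of $T$ are supported within $2\beta r_{k-1}$ of $A^{L-1}$, and hence within $2\beta r_k$ of $x_A$.

Consider the carriers of $T$ that are functions on $\Omega_j$, for some $j\le k-1$. The sum of their squared norms is at most the $m_j$-mass of the union of their supports. By Lemma 4(a), this mass moves at most $10\beta r_{k-1}$ in passing to $\Omega_{k-1}$. By (4), $12\beta r_{k-1}\le r_k/4L$, so it arrives inside $A^L$. Therefore

$$\lambda(T)\le\eta^2|A^L|\sum_{j<k}\rho_j^2\le\rho_k^2|A^L|.\qquad\square$$

Spend the lighter of the two bundles, call it $T_A$, and put $\tau_A=\lambda(T_A)/\rho_k^2$. Then (5) holds. Keep the other bundle as the spare of $x_A$. Since $M_A\le3\tau_A$, condition (I) holds for $k$.

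We can now define the transform of a function $f=u_0$ on $\Omega$. At step $k$, each new carrier receives the coordinate

$$c_y=\frac{\langle u_{k-1},y\rangle}{\eta\rho_{k-1}\|y\|^2}.$$

For a bundle $T$, let $c_T$ be the mean of its coordinates with respect to the weights $\lambda_y$. Let $\xi_k$ equal $\rho_kc_{T_A}$ at the extra point of each steep core $A$, and $0$ on $\Omega_{k-1}$.

Let $U_k,Z_k,\Pi_k$ be the operators of Section 4.1. Let $V_k:L^2(\mathcal D_k)\to L^2(Y^+)$ be the isometry of Lemma 1 for the family formed by the $h_A$ and the new carriers. Put

$$u_k=Z_k^*U_k(u_{k-1}+\xi_k),\qquad b_k=V_k^*U_k(u_{k-1}+\xi_k).\tag{7}$$

Since $U_k$ fixes the new carriers,

$$u_{k-1}+\xi_k=U_k^*Z_ku_k+U_k^*V_kb_k+\eta\rho_{k-1}\sum_{y\text{ new}}c_y\,y,\tag{8}$$

and the three terms on the right are orthogonal.

Let $Wf$ be the following list of coordinates, regarded as a function on one weighted set $\mathcal J$:

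1. the values of $b_k/\rho_k$ for $1\le k\le n$, with the masses of $\mathcal D_k$ multiplied by $\rho_k^2$;
2. for each spent bundle $T$, the values of $V_T^*(c|_T)$, where $V_T$ is the isometry of Lemma 1 onto the mean zero functions on the weighted set $(T,\lambda)$;
3. the coordinates $c_y$, with masses $\lambda_y$, of the carriers that lie in no spent bundle.

**Lemma 6.** *$W1=0$, and $W$ is an isometry of the mean zero functions on $\Omega$ onto $L^2(\mathcal J)$.*

*Proof.* By (8) and the definition of $\tau_A$,

$$\|u_{k-1}\|^2+\sum_{T\text{ spent at step }k}\lambda(T)c_T^2=\|u_k\|^2+\|b_k\|^2+\sum_{y\text{ new}}\lambda_yc_y^2.$$

Each spent bundle satisfies $\sum_{y\in T}\lambda_yc_y^2=\lambda(T)c_T^2+\|V_T^*(c|_T)\|^2$. Summing over $k$ gives $\|f\|^2=\|u_n\|^2+\|Wf\|^2$.

Each spent bundle adds one extra point and removes one carrier coordinate. Counting dimensions in (8) therefore gives $\#\Omega=1+\#\mathcal J$. So $f\mapsto(u_n,Wf)$ is a surjective isometry. For $f=1$, induction and Lemma 4(b) give $c_y=0$, $u_k=1$ and $b_k=0$. The lemma follows. □

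In the next two subsections, let $\Gamma=\max_y|c_y|$, with $\Gamma=0$ if there are no carriers. Note that $\|\xi_k\|_\infty\le\rho_k\Gamma$.

## 4.3 Coefficients of a Hölder Function

**Lemma 7.** *$\|Wf\|_\infty\lesssim\beta R^{5/4}C_H(f)$.*

*Proof.* Let $C_H(f)\le1$, and put $e_k=\max_{\Omega_k}|u_k-f|$. We have $Z_k^*U_k1_Y=1$ and $\Pi_kU_k1_Y=0$. We also have $|f(x)-f(z)|\le\beta\rho_k(1+d(x,z)/\beta r_k)$. Subtracting the value of $f$ at the point of evaluation and applying (1), we obtain

$$\|Z_k^*U_ku_{k-1}-f\|_{L^\infty(\Omega_k)}+\|\Pi_kU_ku_{k-1}\|_\infty\lesssim\beta\rho_k+e_{k-1}.\tag{9}$$

Thus $e_k\lesssim e_{k-1}+(\beta+\Gamma)\rho_k$. Since $e_0=0$ and $R^\alpha$ is large, induction gives the first of the bounds

$$e_k\lesssim(\beta+\Gamma)\rho_k,\qquad\|b_k\|_\infty\lesssim(\beta+\Gamma)\rho_k.\tag{10}$$

The second follows from (7), (9) and $V_k^*=V_k^*\Pi_k$.

It remains to bound $\Gamma$. Let $y$ be a carrier created at step $k$ from the shells $S_t,S_{t+1}$. It has mean zero and its support has diameter at most $2\beta r_k$, so

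$$|\langle f,y\rangle|\lesssim\beta\rho_k|S_t|.$$

If $k=1$, there is nothing more to estimate. If $k\ge2$, then (9) and (10) give

$$u_{k-1}=f+E+N\xi_{k-1},\qquad N=Z_{k-1}^*U_{k-1},\qquad\|E\|_\infty\lesssim\beta\rho_{k-1}+\Gamma\rho_{k-2}.$$

Split $\xi_{k-1}=\xi'+\xi''$, where $\xi'$ is the part at the extra points located in the block of $y$. Because a new carrier was created there, the steep points in that block have total mass less than $\eta^2|S_t|$. By Lemma 4(a), so do their extra points. The $L^1$ bound for $N$ gives

$$|\langle N\xi',y\rangle|\lesssim\|\xi'\|_1\le\eta^2\Gamma\rho_{k-1}|S_t|.$$

The support of $\xi''$ is at distance more than $r_k/4L$ from that of $y$. So (2), with $s=\beta r_{k-1}$, gives

$$|\langle N\xi'',y\rangle|\lesssim(\beta L/R)\,\Gamma\rho_{k-1}|S_t|.$$

Adding these estimates, dividing by $\eta\rho_{k-1}\|y\|^2$, and using (4),

$$|c_y|\lesssim\frac{\beta R^\alpha}{\eta}+\frac{\Gamma}{\eta}\Bigl(R^{-\alpha}+\eta^2+\frac{\beta L}R\Bigr)\lesssim\beta R^{5/4}+\eta\Gamma.$$

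Take the maximum over $y$. Since $\Gamma$ is finite and $\eta$ is small, $\Gamma\lesssim\beta R^{5/4}$. Together with (10) and $[V_T]\lesssim1$, this bounds all three kinds of coordinates. □

## 4.4 Functions with Bounded Coefficients

**Lemma 8.** *$C_H(f)\lesssim\beta R\,\|Wf\|_\infty$.*

*Proof.* Let $\|Wf\|_\infty\le1$. Put $\ell_k=\operatorname{Lip}(u_k)$, so that $\ell_n=0$, and let $\Lambda=\max_k\ell_kr_k/\rho_k$. The last two terms of (8) are $\lesssim\rho_k+\eta\rho_{k-1}\Gamma$ on $\Omega_{k-1}$, and $\lesssim\rho_k$ at the extra points. Since the points of $\Omega_{k-1}$ are more than $r_{k-1}$ apart, Lemma 4(d) gives

$$\ell_{k-1}\lesssim\beta L\ell_k+\frac{\rho_k+\eta\rho_{k-1}\Gamma}{r_{k-1}},\qquad\|\xi_k\|_\infty\lesssim\beta r_k\ell_k+\rho_k.$$

The first inequality yields $\Lambda\lesssim\beta LR^{\alpha-1}\Lambda+R^\alpha+\eta\Gamma$. By (3), $\Lambda\lesssim R^\alpha+\eta\Gamma$.

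The second yields $|c_T|\lesssim1+\beta\Lambda$ for every spent bundle. On such a bundle, $c=c_T+V_TV_T^*c$. Every other $c_y$ is itself a coordinate of $Wf$. Hence

$$\Gamma\lesssim1+\beta\Lambda\lesssim\beta R^\alpha+\beta\eta\Gamma.$$

Using (3) again, we get $\Gamma\lesssim\beta R^\alpha$ and $\Lambda\lesssim R^\alpha$.

For $x=x_0\in\Omega$, choose $x_k\in\Omega_k$ successively with $d(x_{k-1},x_k)\le2\beta r_k$. By (8) and Lemma 4(d),

$$|u_{k-1}(x_{k-1})-u_k(x_k)|\lesssim\beta R^\alpha\rho_k.$$

Summing these geometric bounds gives

$$|f(x)-u_k(x_k)|\lesssim\beta R^\alpha\rho_k,\qquad d(x,x_k)\le4\beta r_k.\tag{11}$$

Do the same for a second point $x'$. Let $\delta=d(x,x')$, and take the largest $k\le n$ with $r_k\le\delta$. If $k=n$, then $x_k=x'_k$. Otherwise $\delta<Rr_k$, and

$$|u_k(x_k)-u_k(x'_k)|\le9\beta\delta\ell_k\lesssim\beta R^\alpha\delta\,r_k^{\alpha-1}\le\beta R\,\delta^\alpha.$$

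In both cases, (11) gives $|f(x)-f(x')|\lesssim\beta R\,\delta^\alpha$. □

## 4.5 Proof of Theorem 2

The product of the constants in Lemmas 7 and 8 is $\lesssim\beta^2R^{9/4}$. By (3), it is at most $K=R^3$.

For finite $\Omega$ and $j\in\mathcal J$, let $g_j$ be the mean zero function $W^{-1}1_{\{j\}}$ multiplied by the constant of Lemma 7. Lemmas 6, 7 and 8 show that the $g_j$ are an orthogonal basis of the mean zero functions, and that

$$|\langle f,g_j\rangle|\le\|g_j\|^2C_H(f),\qquad\sum_j|g_j(x)-g_j(x')|\le K\,d(x,x')^\alpha.\tag{12}$$

The second inequality is Lemma 8 applied to the sums $\sum\pm g_j$.

We next obtain such a basis for compact $\Omega$. For each $N$, take a finite $1/N$-dense subset with at least two points, and a Borel nearest point map $P_N$ onto it. The image of $m$ gives each of its points positive mass, because $m$ has full support. Construct the basis for this finite space and compose it with $P_N$. Call the resulting functions $g_j^N$, listed by decreasing norm and followed by zeros. They are orthogonal in $L^2(m)$ and have mean zero.

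Let $\mathcal K$ be the set of all sums $\sum_ja_jg_j^N$ with $|a_j|\le1$, over all $N$. Such a sum is bounded by $K(\operatorname{diam}\Omega)^\alpha$. By McShane's extension theorem, it is uniformly within $KN^{-\alpha}$ of a function with $C_H\le K$. For each fixed $N$ the sums form a compact set. By Arzelà–Ascoli, $\mathcal K$ is therefore relatively compact in the uniform norm. Along a subsequence, $g_j^N\to g_j$ uniformly for every $j$. The limits are orthogonal, have mean zero, and satisfy (12).

For completeness, we claim that

$$\sup_N\sum_{j>J}\|g_j^N\|^2\to0\qquad(J\to\infty).\tag{13}$$

Given $\varepsilon>0$, choose a finite-dimensional subspace $E\subset L^2(m)$ that comes within $\varepsilon$ of each element of $\mathcal K$. Let $P_E$ be the orthogonal projection onto $E$. Averaging $\|\sum_{j>J}\pm g_j^N\|^2$ over the signs, and then using Bessel's inequality, gives

$$\sum_{j>J}\|g_j^N\|^2\le\varepsilon^2+\sum_{j>J}\|P_Eg_j^N\|^2\le\varepsilon^2+\|g_J^N\|^2\dim E.$$

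Since $J\|g^N_J\|^2\le\|\sum_jg_j^N\|^2$ is bounded uniformly in $N$, (13) follows.

If $C_H(f)\le1$, then $f\circ P_N$ minus its mean has coefficients of size at most $1$ in the system $g_j^N$. By (13), $f$ minus its mean lies in the closed span of the $g_j$. Hölder functions are dense in $L^2(m)$, so the nonzero $g_j$ form a basis of the mean zero functions. We discard the others.

Now put $\psi_j=g_j/\|g_j\|$. By (12), $\|\psi_j\|_*\le\|g_j\|$. Averaging the second part of (12) over $x'$ shows that $\sum_j|g_j|$ is bounded.

Suppose that $f$ is continuous and $|\langle f,\psi_j\rangle|\le\|\psi_j\|_*$ for all $j$. Then its coefficients in the system $g_j$ have size at most $1$. Its expansion thus converges boundedly, at every point, to a function with $C_H\le K$. Since $m$ has full support, this function is $f$ minus its mean. This proves the upper bound for $C_H(f)$. The lower bound is immediate from the definition of $\|\cdot\|_*$.

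Finally let $\mu=p_1-p_2$. If $C_H(f)\le1$, dominated convergence gives

$$\int f\,d\mu=\sum_j\langle f,\psi_j\rangle\int\psi_j\,d\mu\le D_2(p_1,p_2).$$

In the other direction, every finite sum $\sum\pm g_j$ has $C_H\le K$, so

$$D_2(p_1,p_2)\le\sum_j\Bigl|\int g_j\,d\mu\Bigr|\le K\|\mu\|_*.$$

Theorem 1 completes the proof. □

# 5 Third and Fourth Metrics: Averages and Differences of Averages

The remaining two metrics of [1] need no orthogonality, and they extend by familiar arguments; compare [4, 5, 6]. Let $\Omega$ be finite, and keep the reduction to $\alpha\ge1/2$ and the value of $R$ from Section 4.

Put $s_l=R^{-l}\operatorname{diam}\Omega$. Let $Q_0$ be the mean over $\Omega$, and for $l\ge1$ let $Q_l$ be the operator of Lemma 2 at scale $s_l$. For large $l$, $Q_l=I$. Define $\mathbb E_l=Q_lQ_{l+1}\cdots$ and $\Delta_l=\mathbb E_{l+1}-\mathbb E_l$. If $p$ is the density of $p_1-p_2$, set

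$$D_3(p_1,p_2)=\sum_{l\ge0}s_l^\alpha\|\mathbb E_lp\|_1,\qquad D_4(p_1,p_2)=\sum_{l\ge0}s_l^\alpha\|\Delta_lp\|_1.$$

**Theorem 3.** *On a finite $\beta$-decomposable space, with any measure of full support and $0<\alpha<1$, the metrics $D_1,D_2,D_3,D_4$ are equivalent, with constants depending only on $\alpha$ and $\beta$.*

*Proof.* Since $\mathbb E_0p=0$, we have $\mathbb E_lp=\sum_{j<l}\Delta_jp$. Hence $D_3\le D_4\le(1+R^\alpha)D_3$. Also $p=\sum_l(I-Q_l)\mathbb E_{l+1}p$, and $\|(I-Q_l)g\|_*\le(\beta s_l)^\alpha\|g\|_1$. Hence $D_1\le(\beta R)^\alpha D_3$.

To prove $D_3\lesssim R^\alpha D_1$, it suffices by convexity to consider two point masses at distance $\delta$. Put $t_l=\|\mathbb E_lp\|_1$, so that $t_l\le2$. If $s_{l+1}\ge\delta$, then $\mathbb E_{l+1}p$ has mean zero and its support has diameter at most $5\beta s_{l+1}$. Lemma 2 gives $t_l\le20\beta t_{l+1}/R$. By (3), it follows that $s_l^\alpha t_l\le\frac12s_{l+1}^\alpha t_{l+1}$.

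The series for $D_3$ is therefore dominated by geometric series on both sides of the last index $l$ with $s_l\ge\delta$. Its sum is $\lesssim(R\delta)^\alpha$. Theorem 2 supplies the equivalence with $D_2$. □

# 6 Additional Theoretical Results

## 6.1 The Exponent and the Padding Parameter

Theorem 2 fails for $\alpha=1$. The planar grids $\{0,\dots,n\}^2$ have $\beta\lesssim1$, and the theorem would embed their EMD in $\ell^1$ with bounded distortion. Naor and Schechtman [19] showed that this is impossible. Gartland and Ostrovskii [20] proved that the optimal distortion has order $\log n$.

The dependence on $\beta$ must be at least polynomial. An $N$-vertex expander of bounded degree has $\beta\lesssim\log N$. Restricted to point masses, $D_2$ embeds $d^\alpha$ in $\ell^1$ with distortion $K$. For any map of an expander into $\ell^1$, the mean distance over all pairs is at most a constant times the mean over edges [21]. Since most pairs of vertices are at distance $\gtrsim\log N$, we get $K\gtrsim(\log N)^\alpha$. Thus, for $\alpha<1/2$, the best constant in Theorem 2 lies between absolute multiples of $\beta^\alpha$ and $\beta^{24\alpha}$.

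## 6.2 The Basis Must Depend on the Exponent

A classical wavelet basis characterizes Hölder regularity for a whole interval of exponents. For general measures, no orthonormal basis does so with uniform constants.

**Theorem 4.** *Let $\Omega=\{0,\dots,n\}\subset\mathbb R$, with $m(j)=2^{-j}$. Suppose that one orthonormal basis satisfies $D_2\le KD_1$ for two exponents $0<\alpha<\alpha'\le1$, each with its own weights. Then $10K^2\ge n^{\alpha'-\alpha}$.*

*Proof.* Let $\psi$ have mean zero and $\operatorname{Lip}(\psi)=1$. The mean of $j$ under the normalized measure is at most $1$, so $|\psi(0)|\le1$. Therefore

$$\tfrac12\|\psi\|^2\le\psi(0)^2+\sum_{j=1}^n2^{-j}\bigl(\psi(j)^2-\psi(j-1)^2\bigr)\le\tfrac52\|\psi\|_1.$$

By homogeneity, every basis function satisfies $1\le5\operatorname{Lip}(\psi)\|\psi\|_1$.

Use primes for quantities defined with the exponent $\alpha'$. Applying $D_2'\le KD_1'$ to adjacent point masses gives $\|\psi\|'_*\operatorname{Lip}(\psi)\le K$. Testing against $\frac12\operatorname{sgn}\psi$ gives $\|\psi\|_1\le2\|\psi\|_*$. Hence $\|\psi\|_*'\le10K\|\psi\|_*$.

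The triangle inequality gives $D_1'\le D_2'$ for any basis, so

$$D_1'\le D_2'\le10K\,D_2\le10K^2D_1.$$

Evaluating this on the point masses at $0$ and $n$ proves the theorem. □

## References

[1] Coifman, R.R., Leeb, W.E. *Earth Mover's Distance and equivalent metrics for spaces with hierarchical partition trees.* Technical Report YALEU/DCS/TR-1482, 2013.

[2] Shirdhonkar, S., Jacobs, D.W. *Approximate earth mover's distance in linear time.* CVPR, 2008.

[3] Craig, K., Yu, H. *Wavelet s-Wasserstein distances for 0 < s ≤ 1.* arXiv:2411.12153.

[4] Leeb, W. *The mixed Lipschitz space and its dual for tree metrics.* Appl. Comput. Harmon. Anal. 44, 2018.

[5] Leeb, W. *Approximating snowflake metrics by trees.* Appl. Comput. Harmon. Anal. 45, 2018.

[6] Leeb, W., Coifman, R. *Hölder–Lipschitz norms and their duals on spaces with semigroups, with applications to Earth Mover's Distance.* J. Fourier Anal. Appl. 22, 2016.

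[7] Gartland, C. *Hyperbolic metric spaces and stochastic embeddings.* arXiv:2406.10986.

[8] Medina, R., Tresch, G. *Transportation cost spaces and stochastic trees.* arXiv:2501.08656.

[9] Auscher, P., Hytönen, T. *Orthonormal bases of regular wavelets in spaces of homogeneous type.* Appl. Comput. Harmon. Anal. 34, 2013.

[10] Hytönen, T., Tapiola, O. *Almost Lipschitz-continuous wavelets in metric spaces via a new randomization of dyadic cubes.* J. Approx. Theory 185, 2014.

[11] Gupta, A., Krauthgamer, R., Lee, J.R. *Bounded geometries, fractals, and low-distortion embeddings.* FOCS, 2003.

[12] Conroy, J., Filtser, A. *How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs.* arXiv:2504.00278.

[13] Naor, A., Silberman, L. *Poincaré inequalities, embeddings, and wild groups.* Compos. Math. 147, 2011.

[14] Bartal, Y. *Probabilistic approximation of metric spaces and its algorithmic applications.* FOCS, 1996.

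[15] Girardi, M., Sweldens, W. *A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces.* J. Fourier Anal. Appl. 3, 1997.

[16] Lee, J.R., Naor, A. *Extending Lipschitz functions via random metric partitions.* Invent. Math. 160, 2005.

[17] Villani, C. *Topics in Optimal Transportation.* American Mathematical Society, 2003.

[18] Kato, T. *On the adiabatic theorem of quantum mechanics.* J. Phys. Soc. Japan 5, 1950.

[19] Naor, A., Schechtman, G. *Planar earthmover is not in $L_1$.* SIAM J. Comput. 37, 2007.

[20] Gartland, C., Ostrovskii, M. *Lower estimates for $L_1$-distortion of transportation cost spaces.* arXiv:2602.14852.

[21] Linial, N., London, E., Rabinovich, Y. *The geometry of graphs and some of its algorithmic applications.* Combinatorica 15, 1995.
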